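# Partial Symmetry and the Learnability of Rational Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai proved that among classes of choice functions invariant under all permutations of $N$ alternatives, the rationalizable class has the least P-dimension. We ask what happens when invariance is required only under a subgroup $G$. We prove that rationalizable choice is always optimal within a factor of $7\log N$, and that a factor of this order can be lost. We then determine the groups for which rationalizable choice is easy to learn. If $G$ preserves a class of linear orders of P-dimension $d$, then the alternatives embed in a Euclidean space of dimension $2^{O(d)}$ on which $G$ acts orthogonally, and exponential growth is necessary. Moreover, $G$ has an abelian normal subgroup with $O(d)$ generators and index $2^{O(d^2\log 2d)}$. This extends Jordan's theorem on finite linear groups from linear dimension to P-dimension.

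## 1 Introduction

This paper examines how the symmetries of a set of alternatives affect the number of examples needed to learn rational choice.

Let $X$ be a set of $N\ge2$ alternatives. A *menu* is a nonempty subset of $X$, and a *choice function* $c$ picks an element $c(S)$ from every menu $S$. It is *rationalizable* if it always picks the largest element in some fixed linear order. We measure the learnability of a class by its P-dimension, defined in Section 2. For a fixed error probability, this determines up to constant factors how many random examples are needed before every consistent member of the class predicts well.

Kalai (2003) proved that the class of rationalizable choice functions has P-dimension $N-1$. He also proved that for $N\ge8$ no class invariant under all permutations of $X$ does better. He stressed that this invariance is appropriate when the alternatives carry no prior structure.

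Alternatives often do have structure. They may be bundles of goods, locations on a circle or vectors of attributes. A model is then expected to respect only the relabelings that preserve the structure, and these form a group $G$ of permutations of $X$. Is rationalizable choice still the easiest to learn? For which groups is it easy at all?

For $g\in G$ put $c^g(S)=g^{-1}c(gS)$. A nonempty class is *$G$-invariant* if it is closed under all the maps $c\mapsto c^g$. We compare three numbers:

- $d_{\rm all}(G)$ is the least P-dimension of a $G$-invariant class of choice functions.
- $d_{\rm rat}(G)$ is the least P-dimension of a $G$-invariant class of rationalizable choice functions.
- $d_{\rm ord}(G)$ is the least P-dimension of a $G$-invariant class of linear orders, regarded as choice functions on pairs.

Clearly $d_{\rm all}\le d_{\rm rat}$ and $d_{\rm ord}\le d_{\rm rat}$. For the symmetric group $S_N$ with $N\ge8$, Kalai's results say that all three equal $N-1$. Logarithms are to base 2 throughout.

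Section 3 extends the linear lower bound for $S_N$ to every group.

**Theorem 1.1.** *Every group $G$ of permutations of $X$ satisfies*
$$d_{\rm all}(G)\ge\frac{\log|G|}{7\log N},\qquad\text{and hence}\qquad d_{\rm rat}(G)\le 7\log N\cdot d_{\rm all}(G).$$

The logarithmic loss is real, even for a group that can send any pair of alternatives to any other.

**Theorem 1.2.** *Let $N$ be prime and let $G$ consist of the maps $x\mapsto ax+b$, $a\neq0$, on the field $\mathbb F_N$. Then*
$$d_{\rm all}(G)\le3,\qquad d_{\rm rat}(G)\ge d_{\rm ord}(G)\ge\tfrac1{12}\log(N-1).$$

Our main result explains this failure. One familiar way to obtain an easily learned class of orders is to describe each alternative by a few numerical characteristics and use linear utilities. Let $n(G)$ be the least $n$ for which there are an orthogonal action of $G$ on $\mathbb R^n$ and an injection $\phi:X\to\mathbb R^n$ with $\phi(gx)=g\phi(x)$. In Section 5 we show that whenever any invariant class of orders is easy to learn, such a description exists.

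**Theorem 1.3.** *Every group $G$ of permutations of $X$ satisfies*
$$d_{\rm ord}(G)\le n(G)\le 2^{38\,d_{\rm ord}(G)}.$$

Neither bound involves $N$. The first is attained, and the second is sharp apart from the constant 38.

Jordan's theorem states that a finite group of $n\times n$ matrices has an abelian normal subgroup whose index is bounded in terms of $n$. In Section 6 we prove a quantitative version for the P-dimension.

**Theorem 1.4.** *There is an absolute constant $\kappa$ with the following property. If $G\neq1$ and $d=d_{\rm ord}(G)$, then $G$ has an abelian normal subgroup that is generated by fewer than $20d$ elements and has index at most $2^{\kappa d^2\log 2d}$.*

We also prove a converse, and so characterize the families of groups on which $d_{\rm rat}$ is bounded. Our methods draw on work about subsets of groups with small Vapnik–Chervonenkis (VC) dimension, notably Alon, Fox and Zhao (2019) and Conant, Pillay and Terry (2022). We discuss the relation at the end of Section 5.

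## 2 The P-dimension

A *question* is a pair $(S,x)$ with $x\in S$. A choice function $c$ answers it "yes" if $c(S)=x$. A class *shatters* $t$ questions if its members give all $2^t$ patterns of answers. Its *P-dimension* is the largest number of questions it shatters, that is, the VC-dimension of its family of answer patterns. Shattered questions must have distinct menus.

Since $(c^g)^h=c^{gh}$, an invariant class is a union of orbits $\{c^g:g\in G\}$. Each of our three minima is therefore attained by a single orbit. If $c$ maximizes the order $<$, then $c^g$ maximizes the order $<^g$ defined by
$$x<^gy\iff gx<gy.$$
An orbit has at most $|G|$ members, so
$$d_{\rm rat}(G)\le\log|G|.\tag{2.1}$$

We use two standard theorems.

**Theorem 2.1** (Sauer (1972), Shelah (1972)). *A class of P-dimension $d$ gives at most $\sum_{i\le d}\binom ti\le(t+1)^d$ patterns of answers to $t$ questions.*

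**Theorem 2.2** (Haussler (1995)). *Consider a class of two-valued functions of VC-dimension at most $d$, where $d\ge1$, on a finite probability space. If $0<\epsilon<1$ and any two distinct members disagree with probability greater than $\epsilon$, then the class has at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ members.*

Our constructions rest on a simple observation. Order the elements of $\mathbb Z_m$ by their representatives $0,1,\dots,m-1$. An *arc* is a set of cyclically consecutive residues, possibly empty or all of $\mathbb Z_m$.

**Lemma 2.3.** *Let $x\in Y\subset\mathbb Z_m$. The shifts $a$ for which $x+a$ is the largest element of $Y+a$ form an arc. Any $t\ge1$ arcs determine at most $2t$ membership patterns.*

**Proof:** For $y\ne x$, the residue $x+a$ is larger than $y+a$ exactly when it is at least the residue $x-y$. The condition is therefore a single lower bound on $x+a$. For the second claim, the endpoints of $t$ arcs cut the circle into at most $2t$ pieces. □

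## 3 How far is rationality from optimal?

A group is *primitive* if it is transitive and preserves no nontrivial partition. We need two facts. Groups of odd order are solvable (Feit and Thompson (1963)). A solvable primitive group on $b$ points has order at most $b^4$ (Pálfy (1982), Wolf (1982)). The idea of combining these facts along a tree of blocks comes from the work of Babai and Luks (1983) on tournament isomorphism.

**Proof of Theorem 1.1:** Let the orbit of $c$ have P-dimension $d$. Suppose that a subgroup $H\le G$ preserves a family $\mathcal M$ of menus, and put $t=\sum_{S\in\mathcal M}|S|$. Then $H$ acts on the restrictions of choice functions to $\mathcal M$. Let $H_{\mathcal M}$ be the stabilizer of the restriction of $c$. Theorem 2.1 gives
$$[H:H_{\mathcal M}]\le(t+1)^d.\tag{3.1}$$
Note that if $h\in H_{\mathcal M}$ maps a menu $S\in\mathcal M$ to itself, then $h$ fixes the alternative $c(S)$.

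First take $H=G$ and let $\mathcal M$ consist of all pairs. We obtain a subgroup $K$ of index at most $N^{2d}$. An element of order two interchanges the members of some pair, so it cannot lie in $K$. Thus $K$ has odd order and is solvable.

Next we build a forest of subsets of $X$ on which $K$ acts. Its roots are the orbits of $K$. For every node $Y$, the setwise stabilizer $K_Y$ will be transitive on $Y$. If $|Y|>1$, choose a coarsest $K_Y$-invariant partition of $Y$ into $b_Y\ge2$ parts, and make the parts the children of $Y$. We make this choice for one node in each $K$-orbit and transport it to the others by $K$. The group $K_Y$ permutes the children primitively, and the stabilizer of each child is transitive on that child. The leaves are the singletons, so $\sum_Y(b_Y-1)\le N-1$.

For each internal node $Y$, each permutation of its children induced by $K_Y$, and each cycle of length at least two of that permutation, form the union of the children in the cycle. Let $\mathcal M$ be the family of these unions. It is $K$-invariant. The menus arising from one permutation are disjoint, and the identity contributes none. By the Pálfy–Wolf bound and convexity,
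$$t\le N\sum_Y(b_Y^4-1)\le N(N^4-1).$$

We claim that $K_{\mathcal M}=1$. An element $k\neq1$ of $K$ fixes every root and moves some leaf. Take a node of least depth that $k$ moves. Its parent is fixed, so the union $S$ of the nodes in its cycle belongs to $\mathcal M$. Now $kS=S$, but $k$ fixes no element of $S$. Hence $k\notin K_{\mathcal M}$.

By (3.1), $|K|\le N^{5d}$, and so $|G|\le N^{7d}$. The second assertion follows from (2.1). □

**Proof of the upper bound in Theorem 1.2:** Fix a generator $\gamma$ of the multiplicative group of $\mathbb F_N$. For $y\ne0$ define $\operatorname{ind}y\in\{0,\dots,N-2\}$ by $y=\gamma^{\operatorname{ind}y}$. Every menu $S\ne X$ has an average
$$z(S)=|S|^{-1}\sum_{x\in S}x\in\mathbb F_N.$$
If $z(S)\in S$, let $c(S)=z(S)$. Otherwise let $c(S)$ be the element $x\in S$ that maximizes $\operatorname{ind}(x-z(S))$. Finally, put $c(X)=0$.

Let $g(x)=ax+b$ and $S\ne X$. Since $z(gS)=g(z(S))$, we have $c^g(S)=z(S)$ in the first case. In the second case, $c^g(S)$ maximizes
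$$\operatorname{ind}(x-z(S))+\operatorname{ind}a\pmod{N-1}.$$
By Lemma 2.3, every question about $S$ asks whether $\operatorname{ind}a$ lies in a certain arc. Three such questions have at most six patterns of answers. A shattered set therefore contains at most two of them, and at most one question about $X$. □

The lower bound in Theorem 1.2 requires the tools of the next section.

## 4 The spectrum of a linear order

Fix a group $G\ne1$ and a linear order $<$ whose orbit has P-dimension $d=d_{\rm ord}(G)$ on pairs. Only the identity preserves a linear order, so $d\ge1$. Put
$$D=2^{12d}.$$
This notation remains in force in Sections 5 and 6.

Let $\Omega$ be the set of ordered pairs of distinct alternatives. Define $s(x,y)=1$ if $x>y$ and $s(x,y)=-1$ otherwise. Permutations act on functions by $(hf)(q)=f(h^{-1}q)$.

Let $H\le G$, and let $\mu$ be an $H$-invariant probability distribution on $\Omega$. Then $H$ acts unitarily on the complex space $L^2(\mu)$, in which $s$ is a unit vector. Write
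$$|h|_\mu=\mu\{q:s(hq)\ne s(q)\},\qquad\text{so that}\qquad\langle hs,s\rangle=1-2|h|_\mu.\tag{4.1}$$

The first lemma is the stabilizer argument of Alon, Fox and Zhao (2019). See also Conant and Terry (2025, Proposition 2.10).

**Lemma 4.1.** *The set $B=\{h\in H:|h|_\mu\le1/24\}$ has at least $720^{-d}|H|$ elements.*

**Proof:** By invariance of $\mu$, the orders $<^g$ and $<^h$ disagree with probability $|gh^{-1}|_\mu$. Choose a maximal set $T\subset H$ whose orders pairwise disagree with probability greater than $1/24$. Theorem 2.2 gives $|T|\le720^d$, and maximality gives $H=BT$. □

Let $\Sigma$ be a set of irreducible complex representations of $H$. Let $e_\Sigma$ be the corresponding central idempotent of the group algebra $\mathbb C[H]$. In any unitary representation it acts as the orthogonal projection onto the sum of the components whose types lie in $\Sigma$. Define the *weight* of $\Sigma$ by
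$$w_\mu(\Sigma)=\|e_\Sigma s\|^2_{L^2(\mu)}.$$
This is a probability distribution on the irreducible representations of $H$. The function $e_\Sigma s$ on $\Omega$ does not depend on $\mu$, so $w_\mu$ depends linearly on $\mu$.

The next proof uses the multiplicity argument familiar from Gowers (2008).

**Lemma 4.2.** *There is a set $\Sigma$ with $\sum_{\rho\in\Sigma}\dim\rho\le D$ and $w_\mu(\Sigma)\ge5/6$.*

**Proof:** With $B$ as in Lemma 4.1, let $M_\rho=|B|^{-1}\sum_{h\in B}\rho(h)$. In terms of the Hilbert–Schmidt norm, Plancherel's formula gives
$$\sum_\rho\dim\rho\cdot\|M_\rho\|_{\rm HS}^2=|H|/|B|\le720^d.$$
Let $\Sigma$ consist of the $\rho$ for which the operator norm of $M_\rho$ exceeds $1/2$. Then $\sum_{\rho\in\Sigma}\dim\rho\le4\cdot720^d\le D$. Every $M_\rho$ has operator norm at most 1. Averaging (4.1) over $B$ and splitting $s$ into its components, we get
$$\frac{11}{12}\le\frac1{|B|}\sum_{h\in B}\langle hs,s\rangle\le w_\mu(\Sigma)+\frac{1-w_\mu(\Sigma)}2.$$
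Thus $w_\mu(\Sigma)\ge5/6$. □

So far we have not used the transitivity of $<$. It enters through the next lemma. For a partition $\mathcal P$ of $X$ whose blocks are not all singletons, let $\mu_{\mathcal P}$ be the uniform distribution on the pairs in $\Omega$ that lie within a block. For a function $u$ on $X$ put
$$\partial u(x,y)=u(x)-u(y).$$
The operator $\partial$ commutes with all permutations of $X$.

**Lemma 4.3.** *There is a function $u$ on $X$ that sums to zero on every block of $\mathcal P$ and has the following property. The projection of $s$ onto any subspace of $L^2(\mu_{\mathcal P})$ containing $\partial u$ has squared norm at least $2/3$.*

**Proof:** If $x$ is the $i$-th smallest element of a block of size $b$, set $u(x)=(2i-b-1)/b$. For uniformly random distinct $i,j\in\{1,\dots,b\}$,
$$\mathbb E|i-j|=\frac{b+1}3,\qquad\mathbb E(i-j)^2=\frac{b(b+1)}6.$$
Within a block of size $b\ge2$, both $s\cdot\partial u$ and $(\partial u)^2$ therefore have mean $2(b+1)/(3b)$. It follows that $\langle s,\partial u\rangle=\|\partial u\|^2\ge2/3$. So the projection of $s$ onto the line spanned by $\partial u$ already has squared norm at least $2/3$. □

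**Remark:** Imagine a round-robin contest in each block. Then $u(x)$ is the number of wins of $x$ minus its losses, divided by the size of the block. The lemma says that differences of scores explain two thirds of the variance of the results. For an intransitive relation all the scores may be zero.

When the group is abelian, its irreducible representations are its characters, and we write $\sigma_\mu(\chi)$ for the weight of a character $\chi$. If $A$ is normal in $H$, then $H$ permutes the characters of $A$ by conjugation.

**Lemma 4.4.** *Let $H\le G$, and let $1\ne K\le A$ be normal subgroups of $H$ with $A$ abelian. Let $\mu=\mu_{\mathcal P}$, where $\mathcal P$ is the partition into $K$-orbits. Call a character of $A$ admissible if it is nontrivial on $K$ and has at most $D$ conjugates under $H$. Then the admissible characters have total $\sigma_\mu$-weight at least $1/2$.*

**Proof:** Since $K$ is normal, $\mu$ is $H$-invariant. The function $u$ of Lemma 4.3 sums to zero on every $K$-orbit, so $\sum_{k\in K}k\,\partial u=0$. Thus $\partial u$ lies in the sum of the eigenspaces of the characters that are nontrivial on $K$. These characters have weight at least $2/3$.

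Now take $\Sigma$ from Lemma 4.2, applied to $H$. If a character of $A$ occurs in some $\rho\in\Sigma$, then so do all its conjugates, and there are at most $\dim\rho\le D$ of them. The characters with at most $D$ conjugates therefore have weight at least $5/6$. Finally, $2/3+5/6-1=1/2$. □

**Proof of the lower bound in Theorem 1.2:** Apply Lemma 4.4 with $H=G$ and with $K=A$ the group of translations. Every nontrivial character of $A$ has $N-1$ conjugates. Hence $N-1\le2^{12d}$. □

**Remark:** The gap also occurs in large dimension. Let $m$ copies of the affine group act independently on $m$ disjoint copies of $\mathbb F_p$. Apply the rule of Section 3 within the first copy that meets the menu. This gives $d_{\rm all}\le3m$. For any order, pairs in different copies can be shattered independently, so $d_{\rm ord}\ge\frac m{12}\log(p-1)$. For $m=p$ the two bounds have orders $\sqrt N$ and $\sqrt N\log N$.

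## 5 Learnability and Euclidean structure

The set $\Sigma$ in Lemma 4.2 depends on $\mu$. We first find one set that serves all distributions.

**Lemma 5.1.** *There is a set $\Sigma$ of irreducible representations of $G$ such that $\sum_{\rho\in\Sigma}(\dim\rho)^2<2D^3$ and $w_\mu(\Sigma)\ge1/2$ for every $G$-invariant distribution $\mu$.*

**Proof:** Begin with $\Sigma$ empty. At step $i$, if some invariant $\mu_i$ has $w_{\mu_i}(\Sigma)<1/2$, add to $\Sigma$ the set that Lemma 4.2 gives for $\mu_i$. Otherwise stop. Let $\Delta_i$ be the set of representations newly added at step $i$. These sets are disjoint, and
$$w_{\mu_i}(\Delta_i)>\tfrac56-\tfrac12=\tfrac13.$$

Suppose that $2D$ steps are carried out, and let $\mu$ be the average of $\mu_1,\dots,\mu_{2D}$. Lemma 4.2 gives a set $\Sigma'$ with at most $D$ members and $w_\mu(\Sigma')\ge5/6$. But $\Sigma'$ misses at least $D$ of the sets $\Delta_i$. By linearity in $\mu$, its complement has weight greater than $\frac1{2D}\cdot D\cdot\frac13=\frac16$, a contradiction.

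So there are fewer than $2D$ steps, and each adds at most $D^2$ to the sum of the squared dimensions. □

**Proof of Theorem 1.3:** For the first inequality, regard $X$ as a subset of $\mathbb R^n$ with $n=n(G)$. Order it by a linear functional that takes distinct values on $X$. Every order in the orbit is again given by a linear functional. Any $n+1$ pairs satisfy a nontrivial relation $\sum r_i(x_i-y_i)=0$. No linear functional can give $x_i-y_i$ the sign of $r_i$ for all $i$ with $r_i\ne0$, so the pairs are not shattered.

We turn to the second inequality. If $G=1$ then $n(G)=1$, so assume $G\ne1$ and take $\Sigma$ from Lemma 5.1. Let $\delta_x$ be the indicator function of $x\in X$. We claim that the map $x\mapsto e_\Sigma\delta_x$ is injective on each orbit of $G$.

Put $x$ and $y$ in the same block of a partition $\mathcal P$ if they lie in the same orbit and $e_\Sigma\delta_x=e_\Sigma\delta_y$. Since $e_\Sigma$ is central, $\mathcal P$ is $G$-invariant. Suppose that its blocks are not all singletons, and take $u$ from Lemma 4.3. On each block $u$ sums to zero and $e_\Sigma\delta_x$ does not depend on $x$. Hence
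$$e_\Sigma u=\sum_xu(x)\,e_\Sigma\delta_x=0,$$
and so $e_\Sigma\partial u=0$. Applying Lemma 4.3 to the kernel of $e_\Sigma$ gives $w_{\mu_{\mathcal P}}(\Sigma)\le1/3$. This contradicts Lemma 5.1 and proves the claim.

It remains to place all the orbits in one small space. Let $V=e_\Sigma\mathbb C[G]$, on which $G$ acts unitarily by left multiplication. Its complex dimension is $\sum_{\rho\in\Sigma}(\dim\rho)^2<2D^3$. For an orbit $O$ with a chosen point $x_0$, the linear map defined by
$$\iota(\delta_x)=\sum_{g:\,gx_0=x}g$$
is an injection of $\mathbb C^O$ into $\mathbb C[G]$ that commutes with $G$. By the claim, $x\mapsto\iota(e_\Sigma\delta_x)$ is an injection of $O$ into $V$, and it too commutes with $G$.

Regard $V$ as a real Euclidean space. Add one coordinate, fixed by $G$, which takes a different value on each orbit. We obtain $n(G)\le4D^3\le2^{38d}$. □

For $S_N$, the vertices of a regular simplex and Kalai's value $d_{\rm ord}=N-1$ show that the first inequality is an equality. For the affine group, any embedding involves a nontrivial character of the translations, and hence all $N-1$ of them. By (2.1), $d_{\rm ord}\le2\log N$, so
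$$n(G)\ge N-1\ge2^{d_{\rm ord}(G)/2}-1.$$
This example also shows that the theorem needs transitive preferences. Restricted to pairs, the class of Section 3 has P-dimension at most 3, while $n(G)$ is unbounded.

Theorem 1.3 can be read as follows. Suppose that an observer can learn a consumer's ranking from a bounded number of comparisons, using a model that respects the symmetries of the alternatives. Then the alternatives can be identified by a bounded number of numerical characteristics on which the symmetries act linearly. The orders in the observer's model need not be linear in these characteristics. The conclusion concerns the alternatives and their symmetries.

We now compare this with earlier work. Conant, Pillay and Terry (2022) showed that a subset of a finite group whose translates have bounded VC-dimension is approximately a union of translates of a Bohr neighborhood in a subgroup of bounded index. Conant and Terry (2025) gave a new proof using stabilizers. These theorems describe the subset up to a small error. They cannot restrict the group, since every group has such subsets. Here Lemma 4.3 shows that a linear order remains visible inside the blocks of every invariant partition, and this turns approximation into an exact embedding.

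Two other results are related. Macpherson and Tent (2012) obtain solvable subgroups of bounded index in classes of finite groups in which every formula of group theory has bounded VC-dimension. Li (2026) studies the learning of an unknown group element when the examples reveal images of points rather than choices.

## 6 The structure of the symmetry group

For large $n$, the optimal index in Jordan's theorem is $(n+1)!$ (Collins (2007)). Combining this with Theorem 1.3 gives a bound that is doubly exponential in $d$. To obtain Theorem 1.4 we return to the order itself.

### 6.1 Abelian subgroups

We write $N_G(A)$ and $C_G(A)$ for the normalizer and centralizer of $A$.

**Proposition 6.1.** *Every abelian subgroup $A\le G$ is generated by fewer than $20d$ elements and satisfies*
$$[N_G(A):C_G(A)]\le2^{240d^2}.$$

The proof averages a random adaptive procedure into a single distribution, as in the study of adaptivity gaps (Asadpour and Nazerzadeh (2016)). Its last estimate is of the kind used for dissociated characters in Chang (2002).

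**Proof:** We choose characters $\chi_1,\chi_2,\dots$ of $A$ at random. Given $\chi_1,\dots,\chi_i$, let $K_i$ be their common kernel, and let $H_i$ be the subgroup of $N_G(A)$ that fixes each of them. Thus $K_0=A$ and $H_0=N_G(A)$. Both $K_i$ and $A$ are normal subgroups of $H_i$.

If $K_i=1$, stop. Otherwise apply Lemma 4.4 to $K_i\le A\le H_i$, and call the resulting distribution on pairs $\mu_i$. Choose $\chi_{i+1}$ among the admissible characters with probability proportional to its $\sigma_{\mu_i}$-weight. Admissibility gives $[H_i:H_{i+1}]\le D$.

Suppose that some run stops with $i<20d$. The chosen characters then generate the character group of $A$, which is isomorphic to $A$. So $A$ is generated by $i$ elements, and $H_i=C_G(A)$ has index at most $D^{20d}$ in $N_G(A)$, as required.

Assume instead that every run makes at least $m=20d$ choices. For $a\in A$ define
$$W(a)=\sum_{i=1}^m\bigl(1-\operatorname{Re}\chi_i(a)\bigr).$$
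We estimate in two ways the quantity
$$Z=\frac1{|A|}\sum_{a\in A}\mathbb E\,e^{-W(a)},$$
where $\mathbb E$ is expectation over the run.

By (4.1) and Lemma 4.4,
$$2|a|_{\mu_i}=\sum_\chi\sigma_{\mu_i}(\chi)\bigl(1-\operatorname{Re}\chi(a)\bigr)\ge\tfrac12\,\mathbb E\bigl[1-\operatorname{Re}\chi_{i+1}(a)\mid\chi_1,\dots,\chi_i\bigr].$$
The distribution $\mu=\frac1m\sum_{i=0}^{m-1}\mathbb E\mu_i$ is $A$-invariant. Summing the inequalities above gives $\mathbb EW(a)\le4m|a|_\mu$. By Lemma 4.1, applied to $A$ and $\mu$, at least a fraction $720^{-d}$ of the elements of $A$ satisfy $\mathbb EW(a)\le m/6$. Jensen's inequality yields
$$Z\ge720^{-d}e^{-m/6}.$$

For the other direction, fix a run. On each coset of $K_{i-1}$, the characters $\chi_1,\dots,\chi_{i-1}$ are constant and $\chi_i$ has mean zero. On that coset, $1-\operatorname{Re}\chi_i$ takes values in $[0,2]$ and has mean 1. By convexity, the mean of $e^{-(1-\operatorname{Re}\chi_i)}$ there is at most $(1+e^{-2})/2<e^{-1/2}$. Averaging successively for $i=m,m-1,\dots,1$ gives
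$$Z\le e^{-m/2}.$$

The two estimates imply $e^{m/3}\le720^d$. This is false, because $e^{20/3}>785$. □

### 6.2 From abelian subgroups to the whole group

For a finite group $H$, let $j(H)$ be the least index of an abelian subgroup. This number does not increase under passage to a quotient. It is multiplicative over direct products, since an abelian subgroup lies in the product of its projections. Let $F(H)$ be the largest nilpotent normal subgroup of $H$. We use the following results.

(a) Every finite group $H$ has a characteristic abelian subgroup of index at most $j(H)^2$. This is the Chermak–Delgado theorem (Isaacs (2008, Theorem 1.41)).

(b) If $H$ is solvable then $|H|\le|F(H)|^4$. This is a weak form of a consequence of the Pálfy–Wolf theorem (Manz and Wolf (1993, §3)).

(c) If $T$ is a nonabelian finite simple group not isomorphic to any $PSL_2(q)$, then every abelian subgroup of $T$ has order less than $|T|^{1/3}$ (Vdovin (1999)).

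We also use the classification of finite simple groups, and its consequence that each of them is generated by two elements.

**Lemma 6.2.** *Every solvable subgroup $Q\le G$ satisfies $j(Q)\le M^9$, where $M=2^{240d^2}$.*

**Proof:** Let $A$ be a maximal abelian normal subgroup of $Q$. Put $C=C_Q(A)$ and $F=F(C)$. By Proposition 6.1, $[Q:C]\le M$.

In a nilpotent group, a maximal abelian normal subgroup is its own centralizer. Proposition 6.1 therefore also gives $j(F)\le M$. By (a), $F$ has a characteristic abelian subgroup $A_1$ of index at most $M^2$. This subgroup is normal in $Q$ and commutes with $A$, so $A_1\le A$ by maximality. Hence $[F:A]\le M^2$.

Since $A$ is central in $C$, we have $F(C/A)=F/A$. By (b), $[C:A]\le M^8$, and so $[Q:A]\le M^9$. □

**Lemma 6.3.** *There is an absolute constant $\kappa_0$ such that every nonabelian finite simple group $T$ has a solvable subgroup $Q$ for which $\ell=\log j(Q)$ satisfies $\ell\ge1$ and $\log|T|\le\kappa_0\ell\log2\ell$.*

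**Proof:** A minimal nonabelian subgroup is solvable and has $\ell\ge1$. By enlarging $\kappa_0$ we may therefore ignore finitely many groups $T$.

In the alternating group of degree $b$, take a product of $\lfloor b/4\rfloor$ alternating groups of degree four. Then $j(Q)=3^{\lfloor b/4\rfloor}$, while $\log|T|\le b\log b$.

In a group of Lie type, take $Q$ to be a Borel subgroup. For $PSL_2(q)$ this is a Frobenius group with kernel of order $q$, and $j(Q)\ge(q-1)/2$. In the other cases, the Bruhat decomposition gives $|T|\le w|Q|^2$, where $w$ is the order of the Weyl group. As $|T|\to\infty$ we have $w=|T|^{o(1)}$, so (c) gives $j(Q)\ge|T|^{1/6-o(1)}$. □

**Proof of Theorem 1.4:** Put $L=9\log M=2160d^2$, and let $R$ be the largest solvable normal subgroup of $G$. The minimal normal subgroups of $G/R$ generate a direct product $T_1\times\dots\times T_k$ of nonabelian simple groups, on which $G/R$ acts faithfully by conjugation. (If $G=R$ then $k=0$.) Each $T_i$ has two generators, and hence at most $|T_i|^2$ automorphisms. Therefore
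$$|G/R|\le k!\prod_i|T_i|^2.$$

Choose $Q_i\le T_i$ and $\ell_i$ by Lemma 6.3. The preimage of $Q_1\times\dots\times Q_k$ in $G$ is solvable. Lemma 6.2 gives $k\le\sum_i\ell_i\le L$, so
$$\log|G/R|\le L\log L+2\kappa_0L\log2L.$$
The same lemma gives $\log j(R)\le L$. Hence $\log j(G)=O(d^2\log2d)$. By (a), $G$ has an abelian normal subgroup of index at most $j(G)^2$. Proposition 6.1 bounds its number of generators. □

**Remark:** This is the only one of our four theorems that uses the classification. For solvable $G$, Lemma 6.2 and (a) give index $2^{O(d^2)}$ without it.

### 6.3 A converse

**Proposition 6.4.** *Let $A\le G$ be an abelian subgroup of index $k$, generated by $r\ge1$ elements. Suppose that $q$ distinct subgroups occur as stabilizers in $A$ of alternatives. Then*
$$d_{\rm rat}(G)\le2\log k+2qr\log(4qr).$$

**Proof:** For each of the $q$ stabilizers $J$, write $A/J$ as a product of $r$ cyclic groups. Identify each $A$-orbit having stabilizer $J$ with this product, so that $A$ acts by translations, and order it lexicographically. Place the orbits one above another in any order. Let $c$ maximize the resulting order on $X$.

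Consider the answer of $c^a$, for $a\in A$, to a question $(S,x)$. Let $O$ be the highest orbit that meets $S$. If $x\notin O$, the answer is always "no". Otherwise, let $a_1,\dots,a_r$ be the coordinates of the translation of $O$ by $a$. The answer is "yes" exactly when, for each $i$, the residue $x_i+a_i$ is the largest of the residues $y_i+a_i$, where $y\in S\cap O$ agrees with $x$ in the first $i-1$ coordinates. By Lemma 2.3, this asks that each $a_i$ lie in an arc.

There are $qr$ coordinates in all, so the functions $c^a$ give at most $(2t)^{qr}$ patterns of answers to $t$ questions. The same bound holds on each coset $Ag$, because $c^{ag}$ answers $(S,x)$ as $c^a$ answers $(gS,gx)$. If $t\ge1$ questions are shattered, it follows that
$$t\le\log k+qr\log2t\le\log k+qr\log(4qr)+t/2.\qquad\square$$

**Corollary 6.5.** *For a family of finite permutation groups, the following are equivalent:*

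*(1) $d_{\rm rat}(G)$ is bounded.*

*(2) $d_{\rm ord}(G)$ is bounded.*

*(3) $n(G)$ is bounded.*

*(4) The groups have abelian subgroups for which $k$, $r$ and $q$ are bounded.*

**Proof:** Condition (1) implies (2), and Theorem 1.3 shows that (2) and (3) are equivalent. If they hold, Theorem 1.4 gives a subgroup $A$ with $k$ and $r$ bounded. Diagonalize the action of $A$ on $\mathbb C^{n(G)}$. The stabilizer of a vector depends only on which of its coordinates vanish, so $q\le2^{n(G)}$. This gives (4). Proposition 6.4 shows that (4) implies (1). □

If $G$ is transitive, then $A$ has at most $k$ orbits, and the condition on $q$ can be dropped. If no element of $G$ other than the identity fixes an alternative, then $q=1$ and the characterization is polynomial. Indeed, for such a group $G\ne1$, let $\beta$ be the minimum of $r+\log k$ over abelian subgroups. Theorem 1.4 and Proposition 6.4 give absolute constants $\kappa_1,\kappa_2>0$ such that
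$$\kappa_1\sqrt{\beta/\log2\beta}\le d_{\rm ord}(G)\le d_{\rm rat}(G)\le\kappa_2\,\beta\log2\beta.$$

## 7 Conclusion

The optimality of rationalizable choice depends on the symmetry required of the model. It is exact for the full symmetric group and holds within a logarithmic factor for every group. That factor is lost for the affine group of a prime field.

The reason is that transitive preferences, unlike general choice functions, can be both symmetric and easy to learn only when the symmetries are those of a low-dimensional Euclidean configuration.

Two questions remain open. The group $S_{d+1}$, for $d\ge4$, shows that the index in Theorem 1.4 can be as large as $(d+1)!$, and we do not know whether $2^{O(d\log2d)}$ is always enough. We also have no counterpart of Corollary 6.5 for $d_{\rm all}$.
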